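# Exact Merge Tests for Local Regions: Characterizing Unimodality and Log-Concavity by Counts, Means, and Variances

Claude

*Autonomous unpublished manuscript*

Stream summaries often describe each Local Region (LR) of the data by its count, mean, and variance. The GLEAM estimator counts modes by merging neighboring LRs whenever their standard deviations satisfy $\sigma_{j\cup k}\le\sigma_j+\sigma_k$. This article determines what such tests detect. With no smoothness or tail assumptions, a univariate density $f$ satisfies this inequality on all adjacent bounded intervals if and only if $f^{-3/2}$ is convex. It is unimodal if and only if the ratio of mass to standard deviation of every such union is at least the smaller ratio of its two parts. It is log-concave if and only if $(\text{mass}^3\cdot\text{variance})^{1/5}$ is subadditive on such intervals. For densities of finite variance, the unimodality inequality extends to arbitrary overlapping clusters, as does a sharp inequality for the sum of squared errors when $f^{-2/3}$ is convex. Consequently, in every dimension, the covariance ellipsoid of a log-concave density lies in the Minkowski sum of those of its clusters. For independent and identically distributed streams, the results give a finite-sample unimodality test that remains valid when the clusters are chosen from the data.

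Additional Key Words and Phrases: Local regions, cluster features, unimodality, log-concavity, mode counting

## 1. INTRODUCTION

A data stream cannot be stored in full, so many stream mining algorithms replace groups of samples by their counts, sums, and sums of squares. These triples are easy to update and merge. However, they are also used to decide questions of shape, such as whether two groups belong to one mode, and it is not evident that they contain this information.

Boedihardjo et al. [2014] rely on such a decision in their General Local rEgion AlgorithM (GLEAM). GLEAM divides a univariate stream into Local Regions (LRs) and gives each its own kernel bandwidth. Each LR is meant to hold one mode of the Probability Density Function (PDF). To that end, neighboring LRs are merged when

$$\sigma_{j\cup k}\le\sigma_j+\sigma_k, \tag{1}$$

and the number of surviving LRs estimates the number of modes. The rule has no tuning parameter and is offered as a heuristic. Two questions follow. Which densities does Equation (1) regard as one mode? Does any rule based on the same statistics recognize exactly the unimodal densities?

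This article answers both. Write $w$ and $\sigma$ for the mass and standard deviation of a union of two adjacent intervals, and use subscripts for its parts. Each inequality of Table I holds for all adjacent bounded intervals of positive mass if and only if the PDF has the stated shape.

**Table I. Merge Tests and the Shapes They Characterize**

| Order $r$ | Merge test | Shape of $f$ on its interval of support |
|---|---|---|
| $\infty$ | $w/\sigma\ge\min(w_1/\sigma_1,\;w_2/\sigma_2)$ | unimodal |
| $1$ | $\sigma\le\sigma_1+\sigma_2$ | $f^{-3/2}$ convex |
| $2/3$ | $(w\sigma^2)^{1/3}\le(w_1\sigma_1^2)^{1/3}+(w_2\sigma_2^2)^{1/3}$ | $f^{-2/3}$ convex |
| $2/5$ | $(w^3\sigma^2)^{1/5}\le(w_1^3\sigma_1^2)^{1/5}+(w_2^3\sigma_2^2)^{1/5}$ | log-concave |
| $0$ | $(\sigma/w)^w\le(\sigma_1/w_1)^{w_1}(\sigma_2/w_2)^{w_2}$ | concave |

The contributions are the following:

1. *Exact characterizations:* For $r\in[0,\frac12]\cup[\frac23,1]\cup\{\infty\}$, the test of order $r$ characterizes the $(1-5r/2)$-concave densities. The equivalence fails for $\frac12<r<\frac23$.
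2. *Sharp inequalities for arbitrary clusters:* Under finite variance, the inequalities of orders $\infty$ and $2/3$ extend to every finite decomposition of a density in the corresponding class. They yield dimension-free covariance inequalities.
3. *A guarantee for streams:* For independent and identically distributed (i.i.d.) samples, the unimodality test has a distribution-free threshold that is valid for all clusterings with sufficiently large groups. When the LRs are intervals, it gives a lower confidence bound on the number of modes.

Section 2 gives background and Section 3 discusses earlier work. Section 4 proves the main theorems. Section 5 treats streams and multivariate data. Section 6 discusses the scope of the results, and Section 7 concludes.

## 2. BACKGROUND

Densities and sets are identified when they agree almost everywhere. A PDF $f$ is *unimodal* if every set $\{f\ge t\}$ is an interval. It is *$\alpha$-concave* if it is positive on an open interval, vanishes elsewhere, and $f^\alpha/\alpha$ is concave on that interval. For $\alpha=0$, $\log f$ replaces $f^\alpha/\alpha$, and $\alpha=-\infty$ means unimodal. A density may be infinite at its mode. These classes grow as $\alpha$ decreases [Borell 1975].

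A *piece* is a nonnegative integrable function $g$ with positive mass and finite second moment. Its mass is $w(g)=\int g$. The mean and standard deviation of $g/w(g)$ are $c(g)$ and $\sigma(g)$, and its Sum of Squared Errors (SSE) is $S(g)=w(g)\sigma(g)^2$. For two pieces,

$$S(g_1+g_2)=S_1+S_2+\frac{w_1w_2}{w_1+w_2}(c_1-c_2)^2. \tag{2}$$

Let $Q$ be the quantile function of $f$, which is strictly increasing on $(0,1)$. The restriction of $f$ to $(Q(u),Q(v)]$ has mass $v-u$. Its mean and variance are those of $Q$ under the uniform law on $[u,v]$. Its statistics are written $c(u,v)$, $\sigma(u,v)$, and so on.

## 3. RELATED WORK

### 3.1. Moment Inequalities Under Shape Constraints

The closest earlier inequality is Theorem 1 of Tibshirani et al. [2001]. It states that, among univariate log-concave laws, the uniform law minimizes the ratio of the $k$-means error to the variance. Thus $k$ clusters have total SSE at least $\sigma^2/k^2$. Theorem 4.2 below implies this by Hölder's inequality. It also constrains the individual clusters and covers a larger class of densities, which Theorem 4.1 shows cannot be enlarged if the inequality is required on every interval.

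Bhattacharyya et al. [2022] determine the number of clusters under a "no tight sub-cluster" condition. That condition also compares standard deviation with relative size, up to constant factors. The characterizations here depend on exact constants and appear to be new.

Two established techniques are used in the proofs. They are the comparison of moments by sign changes [Karlin and Novikoff 1963] and localization [Fradelizi and Guédon 2004]. Melbourne et al. [2023] use localization for a sharp comparison of variance and entropy.

### 3.2. Merge Rules and Unimodality Tests

Moment triples are the basic summaries of BIRCH [Zhang et al. 1996] and of micro-clustering [Aggarwal et al. 2003]. Unimodality is usually tested with more detailed information. The dip test [Hartigan and Hartigan 1985] and multiscale tests [Dümbgen and Walther 2008] use the order statistics, and Vardakas et al. [2023] merge clusters by dip tests on their samples.

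Among variance-based methods, SigClust assumes a Gaussian null [Liu et al. 2008]. The folding test compares the variance before and after folding the data, with the uniform law as reference [Siffer et al. 2018]. The test of Section 5 uses only moment triples and is valid for every unimodal density. The resulting bound on the number of modes is one-sided, as any nontrivial distribution-free confidence statement about that number must be [Donoho 1988].

## 4. MERGE TEST PROPERTIES

*Definition 4.1 (Spread).* The spread of a piece is $\rho(g)=\sqrt{12}\,\sigma(g)/w(g)$. Thus $1/\rho(g)$ is the height of the uniform block with the same mass, mean, and variance as $g$.

*Definition 4.2 (Merge Test).* A decomposition $g=g_1+\dots+g_k$ into pieces satisfies $M_r$ if

$$\rho(g)\le\Big(\sum_i\frac{w(g_i)}{w(g)}\,\rho(g_i)^r\Big)^{1/r}. \tag{3}$$

The right side is the weighted geometric mean for $r=0$ and the maximum for $r=\infty$. A PDF *passes* $M_r$ if Equation (3) holds for its restrictions to every two adjacent bounded intervals of positive mass.

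For $0<r<\infty$, Equation (3) says that $w\rho^r$ is subadditive. In particular, $M_1$ is Equation (1). By the power mean inequality, $M_r$ implies every test of larger order.

**THEOREM 4.1 (EXACT CHARACTERIZATION).** *Let $f$ be any PDF on the line, and put $\alpha=1-5r/2$.*

*(a) For $r\in[0,\frac12]\cup[\frac23,1]\cup\{\infty\}$, $f$ passes $M_r$ if and only if it is $\alpha$-concave.*

*(b) For $\frac12<r<\frac23$, passing $M_r$ implies $\alpha$-concavity, but some $\alpha$-concave PDF fails $M_r$.*

**THEOREM 4.2 (ARBITRARY CLUSTERS).** *Let $f=f_1+\dots+f_k$ be any decomposition of a PDF with finite variance into pieces, which may overlap.*

*(a) If $f$ is unimodal, then $\rho(f)\le\max_i\rho(f_i)$.*

*(b) If $f$ is $(-2/3)$-concave, then $S(f)^{1/3}\le\sum_iS(f_i)^{1/3}$, and hence $\sigma(f)\le\sum_i\sigma(f_i)$.*

A uniform density cut into intervals gives equality in every test.

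Two consequences of Equation (2) and the identity $S=\rho^2w^3/12$ are used below. Fix $\lambda>0$.

- **(F1)** If $\rho_1,\rho_2\le\lambda$ and $|c_1-c_2|\le\lambda(w_1+w_2)/2$, then $\rho(g_1+g_2)\le\lambda$.
- **(F2)** If $\rho_1=\rho_2=\lambda$ and $|c_1-c_2|>\lambda(w_1+w_2)/2$, then $\rho(g_1+g_2)>\lambda$.

### 4.1. Decompositions of a Unimodal Density

The first lemma needs only one level set to be an interval. This weaker hypothesis will allow it to be applied to samples.

**LEMMA 4.1 (ONE LEVEL SET).** *Suppose that $f=\sum_if_i$ is a finite sum of pieces, that $H=\{f\ge1/\lambda\}$ is an interval, and that $\rho(f_i)\le\lambda$ for all $i$. Then $\rho(f)\le\lambda$.*

PROOF. Multiplying all pieces by $\lambda$ reduces the claim to $\lambda=1$. Associate with $f_i$ the block $B_i=[c_i-w_i/2,\,c_i+w_i/2]$. Whenever two blocks meet, replace their pieces by their sum, which preserves the hypothesis by (F1). If one piece remains, the proof is complete. Suppose instead that disjoint blocks $B_1<\dots<B_k$ remain, with $k\ge2$.

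The indicator of $B_i$ has the same mass and mean as $f_i$, and at least its variance. Hence, for every concave quadratic $\varphi$,

$$\int\varphi f_i\ge\int_{B_i}\varphi. \tag{4}$$

Taking $\varphi$ positive exactly on the interior of $B_i$ gives $\int_{B_i}\varphi f\ge\int_{B_i}\varphi$. Therefore $H$ meets every block in positive measure. Let $[a,b]$ be the convex hull of the blocks. Then $H\cap[a,b]$ has endpoints $x_0\in B_1$ and $x_1\in B_k$.

Choose $z$ in the gap between $B_1$ and $B_2$, and define

$$\varphi_1(x)=(x-a)(x_0-x),\qquad\varphi_2(x)=C(x-x_1)(b-x),$$

with $C>0$ such that $\varphi_1(z)=\varphi_2(z)$. The difference $\varphi_1-\varphi_2$ has degree at most two, is positive at $a$, and is negative at $b$. So $z$ is its only zero in $[a,b]$. Thus $\psi=\max(\varphi_1,\varphi_2)$ equals $\varphi_1$ on $B_1$ and $\varphi_2$ on the other blocks. With $g=\sum_i\mathbf 1_{B_i}$, Equation (4) yields $\int\psi(f-g)\ge0$.

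On $(x_0,x_1)$, however, $\psi<0$ and $f\ge1\ge g$. On the rest of $[a,b]$, $\psi\ge0$ and $f<1=g$. Outside $[a,b]$, $\psi<0$ and $g=0$. Hence $\psi(f-g)\le0$ almost everywhere, with strict inequality on the gaps. This is a contradiction. □

### 4.2. Recovering the Shape from the Tests

This subsection proves necessity. No regularity is assumed, so the required regularity of $Q$ is derived from the test itself.

**LEMMA 4.2 (NECESSITY OF UNIMODALITY).** *If $f$ passes $M_\infty$, then $Q$ is locally Lipschitz and $f$ is unimodal.*

PROOF. If $Q$ jumped at $z$, then $\sigma(z-t,z)$ and $\sigma(z,z+t)$ would tend to zero with $t$, while $\sigma(z-t,z+t)$ would not. This violates $M_\infty$, so $Q$ is continuous.

*Step 1.* Suppose that $Q'(z)$ exists in $(\lambda,\infty]$ and that $\rho(z,v_0)<\lambda$ for some $v_0>z$. We show that some $v>z$ satisfies

$$\rho(z,v)=\lambda,\qquad c(z,v)-Q(z)>\lambda(v-z)/2. \tag{5}$$

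Translate so that $z=0$ and $Q(0)=0$. Write $c(t)$, $S(t)$, and $\rho(t)$ for the statistics on $[0,t]$. As $t\to0$, we have $c(t)/t\to Q'(0)/2>\lambda/2$.

There are arbitrarily small $t$ with $\rho(t)>\lambda$. If $Q'(0)$ is finite, this follows from $\rho(t)\to Q'(0)$. If it is infinite, use $c(t)-c(t/2)\le\sigma(0,t)=t\rho(t)/\sqrt{12}$. Summing over $t,t/2,t/4,\dots$ shows that a bounded $\rho$ would make $c(t)/t$ bounded.

By continuity, the set $\{t:\rho(t)=\lambda\}$ is nonempty. If it accumulates at zero, a small member satisfies Equation (5). Otherwise let $v$ be its least member. Then $\Delta(t)=S(t)-\lambda^2t^3/12$ is positive on $(0,v)$ and zero at $v$. Put

$$D(t)=\int_0^t(Q(t)-Q(s))\,ds,\qquad D_0(t)=\lambda t^2/2.$$

The function $D$ is positive and strictly increasing, and $c'=D/t^2$, $S'=D^2/t^2$. Since $D-D_0\ge(D^2-D_0^2)/(2D)$, integration by parts gives

$$\Big[c(t)-\frac{\lambda t}2\Big]_\epsilon^v\ \ge\ \int_\epsilon^v\frac{\Delta'}{2D}\,dt\ =\ -\frac{\Delta(\epsilon)}{2D(\epsilon)}+\int_\epsilon^v\Delta\;d\Big(\frac{-1}{2D}\Big).$$

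The boundary term tends to zero with $\epsilon$, because $\Delta(\epsilon)\le S(\epsilon)\le D(\epsilon)c(\epsilon)$. The last integral is positive and grows as $\epsilon$ decreases. This proves Equation (5).

*Step 2.* Whenever $u<z<v$ and $Q'(z)$ exists, finite or infinite,

$$Q'(z)\le\max\{\rho(u,z),\rho(z,v)\}. \tag{6}$$

Otherwise, choose $\lambda$ strictly between the two sides. Step 1 and its mirror image give two intervals, adjacent at $z$, to which (F2) applies. They violate $M_\infty$.

*Step 3.* Fix $u<v$ at which $Q$ has finite derivatives. As a function of $z$, the right side of Equation (6) extends continuously to $[u,v]$. Let $\Lambda$ be its maximum. By de la Vallée Poussin's theorem, the singular part of a continuous increasing function is concentrated where its derivative is $+\infty$ [Saks 1937, Chapter IV]. Equation (6) therefore makes $Q$ absolutely continuous, and $\Lambda$-Lipschitz, on $[u,v]$.

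A $\Lambda$-Lipschitz increasing function has spread less than $\Lambda$ on any interval where it is not affine with slope $\Lambda$. If both $Q'(u)$ and $Q'(v)$ were less than $\Lambda$, the maximum could not be attained. Hence $Q'\le\max\{Q'(u),Q'(v)\}$ on $[u,v]$. The sublevel sets of $Q'$ are thus intervals. Since $f\circ Q=1/Q'$ almost everywhere, $f$ is unimodal. □

**LEMMA 4.3 (NECESSITY OF CONCAVITY).** *If $0<r\le1$ and $f$ passes $M_r$, then $f$ is $\alpha$-concave with $\alpha=1-5r/2$.*

PROOF. Lemma 4.2 applies. Divide $[u,v]\subset(0,1)$ into equal parts and apply $M_r$ repeatedly. As the parts shrink, their spreads stay bounded and converge almost everywhere to $Q'$. Therefore

$$\rho(u,v)\le\Big(\frac1{v-u}\int_u^v(Q')^r\Big)^{1/r}. \tag{7}$$

The left side is convex in $Q$, and the right side is concave because $r\le1$. So Equation (7) also holds for a mollification $Q_\epsilon$, which is an average of translates of $Q$.

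Let $y=Q_\epsilon'>0$. On an interval of half-length $t$, the two sides of Equation (7) expand about its midpoint as

$$y+t^2\Big(\frac{y''}{10}+\frac{y'^2}{30y}\Big)+o(t^2)\quad\text{and}\quad y+t^2\Big(\frac{y''}6+\frac{(r-1)y'^2}{6y}\Big)+o(t^2).$$

It follows that $yy''\ge(\alpha+2)y'^2$, so $y^{-\alpha-2}y'$ is nondecreasing. Define $f_\epsilon$ by $f_\epsilon\circ Q_\epsilon=1/y$. The derivative of $f_\epsilon^\alpha/\alpha$ at $Q_\epsilon(u)$ is $-y(u)^{-\alpha-2}y'(u)$, so this function is concave.

Since $f$ is unimodal, $Q'$ has a version that is continuous off a countable set. Thus $f_\epsilon\to f$ off a countable subset of the support. Concavity passes to the limit. □

### 4.3. Sufficiency for Finite Orders

Throughout this subsection, $0<r\le1$, $\alpha=1-5r/2$, and $\kappa=3r-2$. The two-interval test is first reduced to an inequality about one interval. That inequality is then proved for an extremal family and transferred to all $\alpha$-concave densities.

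For a piece on $[a,b]$, define

$$p=\frac{c-a}\sigma,\qquad q=\frac{b-c}\sigma,\qquad P=pq,\qquad T=p^2+q^2,$$

$$G=(2-r)P^2-4P+\kappa(T-3). \tag{8}$$

A uniform piece has $P=3$, $T=6$, and $G=0$.

**LEMMA 4.4 (REDUCTION TO ONE INTERVAL).** *Let $f$ be unimodal. If $G\ge0$ on every compact interval inside its support, then $f$ passes $M_r$. If $G<0$ on all these intervals, then $f$ fails $M_r$.*

PROOF. Let $\Phi(u,v)=(v-u)\rho(u,v)^r$. Since $Q$ is continuous, $\partial_vc=\sigma q/w$ and $\partial_v\sigma=\sigma(q^2-1)/(2w)$, with mirror formulas in $u$. They give

$$\partial_vp=\frac{p+2q-pq^2}{2w},\qquad-\partial_uq=\frac{q+2p-qp^2}{2w}, \tag{9}$$

$$\partial_v\Phi=\frac{\Phi\,(rq^2-\kappa)}{2w},\qquad-\partial_u\Phi=\frac{\Phi\,(rp^2-\kappa)}{2w},\qquad\partial_u\partial_v\Phi=\frac{r\Phi G}{4w^2}.$$

Integrate the mixed derivative over $[u,z-\epsilon]\times[z+\epsilon,v]$. Because $\Phi(z-\epsilon,z+\epsilon)\to0$, the integral tends to $\Phi(u,z)+\Phi(z,v)-\Phi(u,v)$. This proves both claims. Intervals that reach an end of the support follow by continuity. □

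**LEMMA 4.5 (EXTREMAL FAMILY).** *Let $g(x)=(1-\alpha x)^{1/\alpha}$, or $e^{-x}$ if $\alpha=0$, be restricted to $[0,t]$, where $t>0$ and $\alpha t<1$. Then $P>2$. Moreover, $G<0$ if $\frac12<r<\frac23$, and $G\ge0$ otherwise.*

PROOF. Put $h(x)=1-\alpha x$, so that $hg'=-g$. For the restriction of $g$ to $[a,b]$, let $A=h(a)g(a)/w$ and $B=h(b)g(b)/w$. Integrating $(hg)'$ and $((x-c)^2hg)'$ gives

$$A-B=1+\alpha,\qquad Ap^2-Bq^2=1+3\alpha.$$

Since $g$ is strictly decreasing, $q>p$. With $\beta(x)=(4-5r)x^2-(8-15r)$, the solution is

$$A=\frac{\beta(q)}{2(q^2-p^2)},\qquad B=\frac{\beta(p)}{2(q^2-p^2)}.$$

In particular, $\beta(p)$ and $\beta(q)$ are positive.

The flow $\dot x=h(x)$ acts by affine maps and multiplies $g$ by constants. Moving both endpoints along it leaves $q$ unchanged, so $h(b)\partial_bq=-h(a)\partial_aq$. Combining this with Equation (9) shows that, as $t$ grows,

$$\dot p=\beta(p)(p+2q-pq^2),\qquad\dot q=\beta(q)(q+2p-qp^2). \tag{10}$$

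Here the dot denotes $\theta(t)^{-1}d/dt$ for a positive continuous function $\theta$. As $t\to0$, the piece approaches a uniform one, so $(P,T)\to(3,6)$.

Equation (10) gives

$$\dot P=\beta(p)\big(P+(2-P)q^2\big)+\beta(q)\big(P+(2-P)p^2\big).$$

This is positive whenever $P\le2$, so $P>2$ throughout.

Write $\beta(x)=b_1x^2-b_0$. In terms of $P$ and $T$, Equation (10) becomes

$$\dot P=T\big((b_1+b_0)P-2b_0\big)+2b_1P^2(2-P)-2b_0P,$$

$$\dot T/2=b_1(T^2-2P^2)+(b_1T-2b_0)P(2-P)-b_0T.$$

Assume $\kappa\ne0$. Substituting into $\dot G/2=((2-r)P-2)\dot P+\kappa\dot T/2$ and expanding yields $\dot G/2=CG+R$, where

$$C=(4-5r)T+\frac{(30r^2-60r+24)P^2-(60r^2-140r+56)P+24-48r}{\kappa},$$

$$R=\frac{8(2r-1)}{\kappa}\,(P-3)^2\,\big[(2-r)P(P-1)-\kappa\big]. \tag{11}$$

The bracket is positive because $P>2$. Hence $R\le0$ for $\frac12<r<\frac23$, and $R\ge0$ otherwise.

As $t\to0$, $C\to-12$. Choose $t_1$ with $C<0$ on $(0,t_1]$. The function $G(t)\exp(-2\int_{t_1}^t\theta C)$ tends to zero as $t\to0$, and its derivative has the sign of $R$. So $G$ has the asserted weak sign.

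Let $\frac12<r<\frac23$. If $G(t)=0$, then both $R$ and $G$ vanish on $(0,t)$. This forces $P=3$ and $T=6$, contrary to $q>p$. Finally, the inequality $G\ge0$ for $r=2/3$ follows by letting $r$ decrease to $2/3$. □

**LEMMA 4.6 (COMPARISON).** *If $r\notin(\frac12,\frac23)$ and $f$ is $\alpha$-concave, then $G\ge0$ on every compact interval inside its support.*

PROOF. Normalize the restriction, reflecting it if necessary, to a PDF $f$ on $[0,1]$ with mean $c\le1/2$. Rescale the family of Lemma 4.5 to PDFs on $[0,1]$ and add the uniform density. Its means cover $(c_*,1/2]$, where $c_*$ is the limiting mean as $t$ approaches its upper limit.

If $\alpha>0$, then $c_*$ is the mean of $(1-x)^{1/\alpha}$. Here $c>c_*$, because $f(x)/(1-x)^{1/\alpha}$ is strictly increasing. If $-1\le\alpha\le0$, then $c_*=0$. If $\alpha<-1$, then $c_*=\nu/(1+\nu)$ with $\nu=1+1/\alpha\in(0,1/3]$. Two cases remain.

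*Case 1: $c>c_*$.* Choose a member $g$ with mean $c$. The set $\{f>g\}$ is an interval, since $g^\alpha$ (or $\log g$) is affine. If it is empty, then $f=g$. Otherwise let $x_0,x_1$ be its endpoints. Then

$$\int(x-x_0)(x-x_1)(f-g)\le0, \tag{12}$$

so $\sigma(f)\le\sigma(g)$. Thus $(P_f,T_f)=s(P_g,T_g)$ for some $s\ge1$. Let $G(s)$ be Equation (8) evaluated at $s(P_g,T_g)$. The derivative of $G(s)/s$ is $(2-r)P_g^2+3\kappa/s^2$. It is positive for $s\ge1$, because $P_g>2$. Since $G(1)\ge0$, the claim follows.

*Case 2: $\alpha<-1$ and $c\le c_*$.* Choose the multiple $g$ of $x^{1/\alpha}$ with $\int xg=c$. Its mass is $c/c_*\le1$. Equation (12) again holds, and gives $\int x^2f\le\int x^2g=c(\nu+1)/(\nu+2)$. The resulting bound on $\sigma^2$ increases with $c$ on $[0,1/4]$, and $c_*\le1/4$. Therefore

$$(p+q)^2=\sigma^{-2}\ge\frac{(\nu+1)^2(\nu+2)}\nu\ge5+4\nu+\frac2\nu.$$

Put $d=1-r\in[0,1/5)$, so that $\nu=(1-5d)/(3-5d)$. Then $\nu\ge(1-5d)/3$ and $2/\nu\ge6+20d$. Hence $(p+q)^2-12\ge(1+40d)/3\ge75d^2$. Rewriting Equation (8) and minimizing its second term over $P$ gives

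$$G=\kappa\big((p+q)^2-12\big)+(P-3)\big((2-r)P-3\kappa\big)\ \ge\ 75\kappa d^2-\frac{36d^2}{2-r}.$$

This is nonnegative, since $\kappa(2-r)=(1-3d)(1+d)\ge12/25$. □

PROOF OF THEOREM 4.1. For $r=\infty$, necessity is Lemma 4.2. Sufficiency is Lemma 4.1, applied to the restriction of $f$ to the union of the two intervals.

For $0<r\le1$, necessity is Lemma 4.3, and Lemmas 4.4 and 4.6 give sufficiency in the stated range. For $\frac12<r<\frac23$, normalize a piece from Lemma 4.5. Its restrictions to subintervals are affine images of members of the same family, up to constant factors. So it fails $M_r$ by Lemma 4.4.

Finally, $M_0$ holds exactly when $M_r$ holds for all small $r>0$. Likewise, $f$ is concave on its support exactly when it is $\alpha$-concave for all $\alpha<1$. This settles $r=0$. □

### 4.4. The SSE of Arbitrary Clusters

The next proof uses the localization theorem of Fradelizi and Guédon [2004] for $s$-concave measures with $s=-2$, in the following form.

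*Localization:* Let $\psi_0$ and $\psi$ be continuous on a compact interval. Consider the point masses and the $(-2/3)$-concave probability densities on that interval under which $\psi_0$ has nonnegative mean. The largest mean of $\psi$ is attained either by a point mass, or by a density $\ell^{-3/2}$ on a subinterval, with $\ell$ affine, under which $\psi_0$ has mean zero.

**LEMMA 4.7 (WEIGHTED DISTANCE BOUND).** *Let $f$ be a $(-2/3)$-concave PDF with finite variance. Let $c_1,\dots,c_k$ be real, and let $t_i>0$ sum to one. Then $\varphi(x)=\min_i|x-c_i|/t_i$ satisfies $\int\varphi^2f\ge S(f)$.*

PROOF. First take $f$ proportional to $\ell^{-3/2}$ on $[a,b]$. After translation, reflection, and multiplication by a constant, $\ell=1$ or $\ell=x$. Let $d\mu=\ell^{-1/2}dx$ on $[a,b]$, with total mass $\Lambda$. Direct integration gives $S(\ell^{-3/2})=\Lambda^3/12$ in both cases.

For every real $x_0$ and every $y>0$,

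$$\mu\{x:|x-x_0|\le y\sqrt{\ell(x)}\}\le2y.$$

This is clear for $\ell=1$. For $\ell=x$, put $u=\sqrt x$. Then $d\mu=2\,du$, and $\{u>0:|u-x_0/u|\le y\}$ has length at most $y$. A union bound now gives $\mu\{\varphi\le y\sqrt\ell\}\le2y$, so

$$\int\varphi^2\ell^{-3/2}dx=\int\frac{\varphi^2}\ell\,d\mu\ge\int_0^{\Lambda/2}2y(\Lambda-2y)\,dy=\frac{\Lambda^3}{12}.$$

Next let $f$ be any $(-2/3)$-concave PDF on $[a,b]$, with mean $c$. Apply localization to

$$\psi_0=x-c,\qquad\psi=(x-c)^2-\varphi^2-(b-a)(x-c).$$

An admissible point mass lies at some $x\ge c$, where $\psi(x)\le0$. An extremal density has mean $c$, so it gives $\psi$ a nonpositive mean by the first part. Hence $\int\psi f\le0$, which is the claim. Unbounded supports follow by truncation. □

PROOF OF THEOREM 4.2. Part (a) is Lemma 4.1. For part (b), let $c_i=c(f_i)$ and take $t_i$ proportional to $S(f_i)^{1/3}$. Lemma 4.7 gives

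$$S(f)\le\sum_i\int\varphi^2f_i\le\sum_i\frac{S(f_i)}{t_i^2}=\Big(\sum_iS(f_i)^{1/3}\Big)^3.$$

This is $M_{2/3}$, which implies $M_1$. □

## 5. APPLICATION TO DATA STREAMS

### 5.1. A Finite-Sample Merge Test

For a group $l$ of samples, let $\hat\sigma_l$ be the standard deviation of its empirical distribution, and put $\hat\rho(l)=\sqrt{12}\,\hat\sigma_l/|l|$. A *run* is a set of consecutive order statistics. The next theorem holds for all runs and partitions at once, so they may be chosen from the data. In particular, the run may be the whole sample, divided by any online clustering algorithm.

**THEOREM 5.1 (SIMULTANEOUS VALIDITY).** *Draw $n\ge2$ i.i.d. samples from a PDF $f$. Let $0<\delta<1$ and $\varepsilon_N=7\sqrt{\log(n^2/\delta)/N}$. With probability at least $1-\delta$, the following holds. For every run $R$ of size $N$ such that $f$ is unimodal on $[\min R,\max R]$, and every partition $l_1,\dots,l_k$ of $R$ with $\omega=\min_j|l_j|/N>\varepsilon_N$,*

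$$\hat\rho(R)\le\frac{1+\varepsilon_N}{1-\varepsilon_N/\omega}\,\max_j\hat\rho(l_j). \tag{13}$$

PROOF. Represent the order statistics as $Q(\Gamma_i/\Gamma_{n+1})$, where the $\Gamma_i$ are partial sums of independent standard exponentials. Put $x=\log(n^2/\delta)>1$. The standard gamma tail bound is $\Pr(|\Gamma_m-m|>\sqrt{2mx}+x)\le2e^{-x}$. So, with probability at least $1-\delta$,

$$|\Gamma_j-\Gamma_i-(j-i)|\le\sqrt{2(j-i)x}+x\qquad(1\le i<j\le n).$$

Work on this event. Let $R$ have indices $i_0+1,\dots,i_0+N$, and put $\eta=\varepsilon_N/7<1/7$. Since $\sqrt{2Nx}+x+1\le2N\eta$, some constant $\gamma$ makes

$$V(u)=(\Gamma_{i_0+\lceil Nu\rceil}-\gamma)/N$$

satisfy $|V(u)-u|\le\eta$ on $(0,1)$. The empirical quantile function of $R$ is $Q_0\circ V$, where $Q_0(t)=Q((Nt+\gamma)/\Gamma_{n+1})$. Let $I$ be the convex hull of the range of $V$. Almost surely no sample is an endpoint of a gap in the support. Unimodality then makes $Q_0$ absolutely continuous on $I$, with a positive derivative whose sublevel sets are intervals.

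We now perturb $Q_0\circ V$ so that Lemma 4.1 applies. Put $\lambda=N\max_j\hat\rho(l_j)$ and fix $\Lambda>\lambda/(1-\varepsilon_N/\omega)$. Define the intervals

$$H=\{t\in I:Q_0'(t)\le\Lambda\},\qquad H'=\{u:[u-\eta,u+\eta]\subset H\}.$$

On $I$, write $Q_0=Q_1+Q_2$ with $Q_1'=\min(Q_0',\Lambda)$. Extend $Q_1$ outside $I$ with slope $\Lambda$. Let $Q_3$ have derivative $\Lambda\mathbf 1_{H\setminus H'}+\tau\mathbf 1_{\mathbb R\setminus H'}$ for a small $\tau>0$. On $(0,1)$, set

$$\tilde Q=Q_1+Q_3+Q_2\circ V.$$

On $H'$, the last two terms are constant, so $\tilde Q$ is continuous with slope in $(0,\Lambda]$. Elsewhere its slope exceeds $\Lambda$, apart from finitely many upward jumps. Thus $\tilde Q$ is the quantile function of a PDF $\tilde f$ for which $\{\tilde f\ge1/\Lambda\}$ is an interval.

The difference $\tilde Q-Q_0\circ V=Q_1-Q_1\circ V+Q_3$ is within $2\Lambda\eta+\tau$ of a constant. For small $\tau$, its standard deviation on any set of positive measure is therefore at most $\varepsilon_N\Lambda/\sqrt{12}$.

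Each $l_j$ corresponds to a subset of $(0,1)$ of measure $|l_j|/N$, and hence to a piece of $\tilde f$. That piece has spread at most $\lambda+\varepsilon_N\Lambda/\omega<\Lambda$. Lemma 4.1 gives $\rho(\tilde f)\le\Lambda$, so $N\hat\rho(R)\le(1+\varepsilon_N)\Lambda$. Letting $\Lambda$ decrease to its lower limit proves Equation (13). □

### 5.2. Mode Counting and Cost

Let $m(f)$ be the least number of intervals into which the line can be divided so that $f$ is unimodal on each. Suppose that the sample is summarized by $K$ LRs that are disjoint intervals. *Flag* a union of consecutive LRs if some split at an LR boundary has $\omega>\varepsilon_N$ and violates Equation (13). Let $\hat m$ be one plus the largest number of disjoint flagged unions. With prefix sums of the triples and a greedy left-to-right scan, computing $\hat m$ takes $O(K^3)$ arithmetic operations and $O(K)$ stored numbers.

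**COROLLARY 5.1 (MODE COUNTING).** *For i.i.d. samples and any choice of interval LRs, $\Pr(\hat m\le m(f))\ge1-\delta$. If $m(f)<\infty$, there is a compact interval such that every fixed grid of LR boundaries that covers it finely enough gives $\hat m=m(f)$ for all large $n$, almost surely, when $\delta=n^{-2}$.*

PROOF. Fix a division of the line into $m=m(f)$ unimodal parts. On the event of Theorem 5.1, each flagged run straddles one of its $m-1$ division points. This proves the first claim. For $\delta=n^{-2}$, the Borel–Cantelli lemma gives $\hat m\le m$ eventually.

For the reverse inequality, put $x_0=-\infty$ and $x_j=\sup\{x:f\text{ is unimodal on }(x_{j-1},x)\}$. Unimodality passes to increasing unions of intervals, so $x_1<\dots<x_{m-1}$ are finite by the minimality of $m$. For the same reason, each $(x_{j-1},x_j+\epsilon)$ contains a compact interval on which $f$ is not unimodal. Choosing these from $j=m-1$ downward, with $\epsilon$ small enough at each step, makes them disjoint.

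By Theorem 4.1, each contains a pair of intervals that strictly violates $M_\infty$. Strict violations survive small changes of the endpoints, so a fine grid also has $m-1$ disjoint violating pairs. By the strong law of large numbers, all are eventually flagged. □

### 5.3. Multivariate Setting

Let $X\in\mathbb R^d$ have finite covariance $\Sigma$, and let $Z$ be any cluster label with finitely many values. Write $w_i=\Pr(Z=i)>0$ and $\Sigma_i=\operatorname{Cov}(X\mid Z=i)$. The covariance ellipsoid $\mathcal E(\Sigma)$ is the image of the unit ball under $\Sigma^{1/2}$.

**COROLLARY 5.2 (COVARIANCE INEQUALITIES).** *If every nonzero linear functional of $X$ has a unimodal density, then*

$$\mathcal E(\Sigma)\subseteq\operatorname{conv}\bigcup_iw_i^{-1}\mathcal E(\Sigma_i).$$

*If all these densities are $(-2/3)$-concave, then*

$$\mathcal E(\Sigma)\subseteq\sum_i\mathcal E(\Sigma_i),\qquad(\operatorname{tr}\Sigma)^{1/3}\le\sum_i(w_i\operatorname{tr}\Sigma_i)^{1/3}.$$

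PROOF. The support function of $\mathcal E(\Sigma)$ at $\theta$ is the standard deviation of $\theta\cdot X$. Both inclusions are therefore Theorem 4.2, applied in every direction. For the last inequality, apply Theorem 4.2(b) to each coordinate and use the triangle inequality in $\ell_3$. □

The second hypothesis holds for every log-concave density, because its marginals are log-concave [Borell 1975]. It also holds for multivariate Student distributions with more than two degrees of freedom. A cube cut into parallel slabs shows that neither inclusion can be improved by a constant factor. Long thin boxes show the same for the trace inequality.

## 6. DISCUSSION

Theorem 4.1 explains both the success and the limits of Equation (1). At the population level, the rule merges all adjacent regions of a Gaussian, exponential, Student, or Pareto density, because these densities are $(-3/2)$-concave.

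It can nevertheless divide a single mode. Let $f=1/2$ on $[0,1]$ and $f=1/6$ on $(1,4]$. Then $\sigma^2=17/12$, whereas $(\sigma_1+\sigma_2)^2=16/12$, so Equation (1) keeps two regions. The test $M_\infty$ merges them, since the parts have spreads $2$ and $6$ and their union has spread $\sqrt{17}$.

The characterizations concern all pairs of adjacent intervals. One failed test excludes a shape, but one passed test does not establish it. The threshold in Theorem 5.1 is conservative, and no claim of optimal power is made. The orders $1<r<\infty$ are not classified here. Whether Theorem 4.2 extends to the other orders of Theorem 4.1(a), each with its own class of densities, is left open.

## 7. CONCLUSION

This article shows that comparing the masses and variances of adjacent intervals characterizes unimodality, log-concavity, and two ranges of generalized concavity. It identifies the class recognized by GLEAM's merge rule and gives a rule of the same cost that recognizes exactly the unimodal densities. The new inequality holds for overlapping clusters as well. For i.i.d. streams it therefore provides a finite-sample test of unimodality from the moment triples that stream algorithms already maintain.
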